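\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\EE{\mathbb{E}}
\def\LL{\mathcal L^2}
\def\HH{\mathcal H}
\def\WW{\mathcal W}
\def\BB{\mathcal B}
\def\Ra{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inverse Approximation without Parameter Bounds for\\ Random ReLU$^k$ Networks on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every individual target, the error of best approximation by $n$ random ReLU$^k$ neurons with unrestricted output coefficients. Let $\Omega\subset\RR^d$, $d\geq3$, be any bounded convex domain and $s=\frac{d+2k+1}{2}$. The root mean square $\LL(\Omega)$ error is equivalent, uniformly in the target and in $n$, to a $K$-functional weighted by the areas of the hyperplane sections of $\Omega$. The lower bound also holds in probability, and an explicit ridge penalty attains the same order. If each hyperplane passes through a uniformly distributed point of $\Omega$, then the rate $n^{-\gamma/d}$, $0<\gamma<s$, characterizes $\BB^\gamma_{2,\infty}(\Omega)$. For uniformly distributed parameters this characterization fails on every convex domain: the optimal Besov exponent implied by that rate is $\frac{d+1}{2d}\gamma$ for a $C^2$ boundary and $\frac{\gamma}{d}$ for a polytope. We prove the corresponding equivalence on $\SS^d$. For $d=2$ the lower bounds lose an arbitrarily small power of $n$, and on $\SS^2$ some loss is necessary.
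\end{abstract}

\section{Introduction}

A direct theorem bounds the error of an approximation method on a smoothness class, and an inverse theorem recovers smoothness from the error. The strongest form of both is an equivalence between the error and a $K$-functional, valid for each target and each number of degrees of freedom \cite{DL,DI}. We prove such an equivalence for the random feature method, in which the hidden parameters of a shallow network are drawn independently and the output coefficients are fitted by least squares.

Let $\sigma_k(u)=u^k$ for $u>0$ and $\sigma_k(u)=0$ otherwise, where $k\in\NN_0$, and put
\[
 s:=\frac{d+2k+1}{2}.
\]
Let $\Omega\subset\RR^d$ be bounded, open and convex, and let $\PP_k$ be the space of polynomials of degree at most $k$. For $\theta=(\omega,b)\in\SS^{d-1}\times\RR$ write $\ell_\theta(x)=\omega\cdot x-b$ and $\phi_\theta=\sigma_k(\ell_\theta)$. A neuron whose hyperplane misses $\Omega$ is a polynomial on $\Omega$, and $\phi_{-\theta}=\pm\phi_\theta$ modulo $\PP_k$. We therefore include $\PP_k$ in the trial space and take as parameter set $\Theta$ the hyperplanes that meet $\Omega$, oriented so that $\sup_\Omega\ell_\theta\leq\sup_\Omega(-\ell_\theta)$. It carries the measure $d\theta=d\omega\,db$. The section area and the depth of $\theta\in\Theta$ are
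\[
 A(\theta):=\operatorname{vol}_{d-1}\bigl(\Omega\cap\{\ell_\theta=0\}\bigr),\qquad t(\theta):=\sup_\Omega\ell_\theta .
\]
Let $\theta_1,\theta_2,\dots$ be independent with law $d\pi=p\,d\theta$, where
\begin{equation}\label{eq:law}
 p\simeq A^\kappa\qquad\text{for some }\kappa\in[0,1].
\end{equation}
We call $\kappa=0$ \emph{uniform sampling}. It covers weight--bias vectors that are Gaussian or uniform on $\SS^d$, once the neurons that miss $\Omega$ are discarded. We call $\kappa=1$ \emph{anchored sampling}. It arises when $\omega$ is uniform and the hyperplane passes through a uniform point of $\Omega$; compare \cite{IP}. The errors to be studied are
\[
 e_n(f):=\min_{P\in\PP_k,\ a\in\RR^n}\Big\|f-P-\sum_{j=1}^na_j\phi_{\theta_j}\Big\|_{\LL(\Omega)},\qquad E_n(f):=\bigl(\EE\,e_n(f)^2\bigr)^{\frac12}.
\]

Upper bounds are well developed. Quasi-uniform parameters give the order $n^{-\gamma/d}$ on $\HH^\gamma$ for $\gamma\leq s$, and independent parameters give this order up to a logarithm \cite{LMX25}; see also \cite{Bach,HT,MSX}. For the related problem of recovery from random points, the logarithm was removed in \cite{KS}. Saturation at the order $n^{-s/d}$ for antipodally quasi-uniform parameters on the sphere is proved in \cite{MX}.

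Our starting point is the inverse theory of Liu, Mao, Siegel and Xu \cite{LMSX}. For quasi-uniform parameters on $\SS^d$, they show that the rate $n^{-s/d+\alpha}$ characterizes a Besov space of order $s-\alpha d$ if the coefficients satisfy $n\sum_ja_j^2\lesssim n^{2\alpha}$. Without this budget, the inverse implication fails along nested sequences once $s-\alpha d\geq k+\frac12$. It is restored if the rate holds for two mutually separated sequences. Liu, Mao and Xu \cite{LMX26} obtain Euclidean versions for neurons multiplied by an interior cutoff. The unconstrained statements in both papers rest on the separation of the parameters. An independent sequence is nested and is not separated at the scale $n^{-1/d}$, and it contains hyperplanes that barely cut $\Omega$. This leaves two questions.
\begin{enumerate}
 \item Which functions do random neurons approximate at a given rate when nothing is assumed about the coefficients?
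 \item How does the answer depend on the domain and on the sampling law?
\end{enumerate}

Both are answered by one weighted space. Let $\WW_\kappa$ consist of the functions with finite seminorm
\[
 |g|_{\WW_\kappa}:=\inf\Big\{\big\|A^{\frac{(1-\kappa)s}{d}}\mu\big\|_{\LL(\Theta)}:\ g-\int_\Theta\mu(\theta)\phi_\theta\,d\theta\in\PP_k\Big\},
\]
and set
\[
 K_\kappa(f,h):=\inf_{g\in\WW_\kappa}\bigl\{\|f-g\|_{\LL(\Omega)}+h^s|g|_{\WW_\kappa}\bigr\}.
\]
Our main result is that, for $d\geq3$,
\begin{equation}\label{eq:headline}
 E_n(f)\simeq K_\kappa\bigl(f,n^{-\frac1d}\bigr)\qquad\text{for all }f\in\LL(\Omega)\text{ and }n\in\NN .
\end{equation}
The weight says that the network resolves oscillations across the hyperplane $\theta$ down to the wavelength $(A(\theta)/(np(\theta)))^{1/d}$. For anchored sampling this wavelength is of constant order, and the approximation spaces are the classical Besov spaces, up to the boundary. For uniform sampling it shrinks on small sections. The approximation spaces are then strictly larger, as happens for algebraic polynomials on an interval. Boundary weights also occur in worst-case estimates for trained networks under weighted coefficient constraints \cite{DNPS,YS}. Here no constraint is imposed, and the weight is produced by the random span itself.

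Error formulas for individual targets are known in other regimes. Those of \cite{GMMM} hold as $d\to\infty$, with an additive error. Under concentration assumptions on the features, \cite{DLLM,DLM} show that the squared error is approximately $\nu_n\ip{f}{(\Sigma+\nu_n)^{-1}f}$, where $\Sigma$ is the feature covariance and $\nu_n$ is a scalar. It follows from \eqref{eq:headline} that no formula of this type holds for uniform sampling on a convex domain, even up to constants.

The proof does not estimate the smallest eigenvalue of the Gram matrix. A leave-one-out identity bounds the least-squares coefficients by the decrease of the error in $n$. This reduces the problem to a negative moment of the distance from one neuron to the span of the others. To bound that moment, we annihilate the nearest neurons by a test function and control the remaining ones by the same moment at width $2n$. The resulting recursion is sublinear, and so it closes.

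Section~2 states the results. Section~3 collects the geometric and analytic tools, and the proofs are given in Section~4.

\section{Main Results}

Throughout, $d\geq2$. We put $\vartheta=0$ if $d\geq3$, and we fix an arbitrary $\vartheta\in(0,1)$ if $d=2$. Implied constants in $\lesssim$ and $\simeq$ may depend on $d,k,\Omega,\kappa,\vartheta$ and the constants in \eqref{eq:law}, but not on $f$, $n$ or $\theta$. Define
\begin{equation}\label{eq:lambda}
 \rho_n:=\bigl(A^{1-\kappa}/n\bigr)^{\frac1d},\qquad\delta_n:=\min\{t,\rho_n\},\qquad\lambda_n:=A\,\delta_n^{2k+1}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:law}. Let $f\in\LL(\Omega)$, $n\in\NN$ and $K:=K_\kappa(f,n^{-1/d})$.
\begin{enumerate}
\item\label{m1} We have $n^{-\vartheta}K\lesssim E_n(f)\lesssim K$.
\item\label{m2} The upper bound is attained with controlled coefficients:
\[
 \EE\min_{P\in\PP_k,\ a\in\RR^n}\Big\{\Big\|f-P-\sum_{j=1}^na_j\phi_{\theta_j}\Big\|_{\LL(\Omega)}^2+\sum_{j=1}^n\lambda_n(\theta_j)a_j^2\Big\}\lesssim K^2 .
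\]
\item\label{m3} There is $c>0$, independent of $f$ and $n$, such that if $K>0$, then
\[
 \Pr\bigl(e_n(f)\leq x\,n^{-\vartheta}K\bigr)\lesssim x^c,\qquad x>0 .
\]
\end{enumerate}
\end{theorem}

For $\gamma>0$, let $\mathcal A^\gamma$ be the approximation space of all $f\in\LL(\Omega)$ with $E_n(f)=O(n^{-\gamma/d})$.

\begin{theorem}\label{thm:besov}
Let $d\geq3$ and $0<\gamma<s$.
\begin{enumerate}
\item\label{b1} We have $\mathcal A^\gamma=(\LL(\Omega),\WW_\kappa)_{\gamma/s,\infty}$ and $\mathcal A^s=\WW_\kappa$, and $E_n(f)=o(n^{-s/d})$ only for $f\in\PP_k$. If a given $f$ satisfies $e_n(f)=O(n^{-\gamma/d})$ with positive probability, then $f\in\mathcal A^\gamma$.
\item\label{b2} For anchored sampling, $\mathcal A^\gamma=\BB^\gamma_{2,\infty}(\Omega)$ and $\mathcal A^s=\HH^s(\Omega)$.
\item\label{b3} For uniform sampling,
\[
 \BB^\gamma_{2,\infty}(\Omega)\subset\mathcal A^\gamma\subset\BB^{\gamma/d}_{2,\infty}(\Omega),\qquad\text{and}\qquad\mathcal A^\gamma\subset\BB^{\frac{d+1}{2d}\gamma}_{2,\infty}(\Omega)\quad\text{if }\partial\Omega\text{ is }C^2 .
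\]
Every $f\in\mathcal A^\gamma$ belongs to $\BB^\gamma_{2,\infty}(G)$ for each ball $G\Subset\Omega$.
\item\label{b4} In item~\ref{b3}, the exponent $\frac{\gamma}{d}$ cannot be increased on any polytope. On no convex domain does $\mathcal A^\gamma\subset\BB^{\gamma'}_{2,\infty}(\Omega)$ hold for uniform sampling with $\gamma'>\frac{d+1}{2d}\gamma$.
\end{enumerate}
\end{theorem}

For uniform sampling, let $\Sigma=\int\phi_\theta\otimes\phi_\theta\,d\pi$ act on $\LL(\Omega)/\PP_k$. By \eqref{eq:dual} below, $\nu\ip{f}{(\Sigma+\nu)^{-1}f}\simeq K_1(f,\nu^{1/(2s)})^2$. If this were equivalent to $E_n(f)^2$ for some scalars $\nu=\nu_n$, then any $f\in\HH^s(\Omega)\setminus\PP_k$ would force $\nu_n\simeq n^{-2s/d}$ for large $n$. We would obtain $\mathcal A^\gamma=\BB^\gamma_{2,\infty}(\Omega)$, contrary to item~\ref{b4}. This proves the assertion about covariance formulas in the introduction.

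We finally turn to the setting of \cite{LMSX}. Let $\Pi_m$ be the projection onto the spherical harmonics of degree $m$, and let $\widehat{\sigma_k}(m)$ be the corresponding eigenvalue of the kernel $\sigma_k(\theta\cdot x)$ for the normalized measure on $\SS^d$. It vanishes when $m>k$ and $m-k$ is even, and otherwise $|\widehat{\sigma_k}(m)|\simeq(1+m)^{-s}$; see \cite[Section~3.3]{LMSX}. A subscript $*$ restricts a space to the functions with $\Pi_mf=0$ whenever $\widehat{\sigma_k}(m)=0$.

\begin{theorem}\label{thm:sphere}
Let the $\theta_j$ be independent and uniform on $\SS^d$, let $\phi_\theta(x)=\sigma_k(\theta\cdot x)$, and measure errors in $\LL(\SS^d)$ without adding polynomials.
\begin{enumerate}
\item\label{s1} The three assertions of Theorem~\ref{thm:main} hold with
\[
 \lambda_n=n^{-\frac{2k+1}{d}},\qquad K^2=\sum_{m=0}^\infty\frac{\|\Pi_mf\|_{\LL(\SS^d)}^2}{1+n^{2s/d}\,\widehat{\sigma_k}(m)^2}.
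\]
\item\label{s2} Let $d\geq3$ and $0<\alpha<\frac sd$. Then $E_n(f)=O(n^{-s/d+\alpha})$ if and only if $f\in\BB^{s-\alpha d}_{2,\infty,*}(\SS^d)$. In that case the rate is attained with $\EE\,n\sum_ja_j^2=O(n^{2\alpha})$.
\item\label{s3} If $d=2$, $k=1$ and $f$ is linear, then $E_n(f)\lesssim K/\sqrt{\log n}$ for $n\geq2$. Hence $\vartheta=0$ is not admissible on $\SS^2$.
\end{enumerate}
\end{theorem}

We do not know whether $\vartheta=0$ is admissible on planar convex domains.

\section{Preliminaries}

\subsection{\texorpdfstring{$K$}{K}-functionals and Besov spaces}

For a bounded operator $S$ between Hilbert spaces, the normal equations give
\begin{equation}\label{eq:dual}
 \min_w\bigl\{\|f-Sw\|^2+\|w\|^2\bigr\}=\ip{f}{(I+SS^*)^{-1}f}=\max\bigl\{\ip fv^2:\ \|v\|^2+\|S^*v\|^2\leq1\bigr\}.
\end{equation}
For a bounded open convex set $G$, let
\[
 K^G(f,h):=\inf\bigl\{\|f-P-g\|_{\LL(G)}+h^s\|g\|_{\HH^s(\RR^d)}:\ P\in\PP_k,\ g\in\HH^s(\RR^d)\bigr\}.
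\]
Fix an integer $l>s$, and let $\omega_l$ be the $l$-th modulus of smoothness in $\LL(G)$. We use the standard description of Besov spaces on Lipschitz domains \cite{DS}: for $0<\gamma<s$,
\begin{equation}\label{eq:besov}
 f\in\BB^\gamma_{2,\infty}(G)\iff K^G(f,h)=O(h^\gamma)\iff\omega_l(f,h)=O(h^\gamma).
\end{equation}
By weak compactness, $K^G(f,h)=O(h^s)$ if and only if $f\in\HH^s(G)$. The polynomial $P$ does not affect these statements, since omitting it gives a functional that is $\lesssim K^G(f,h)+h^s\|f\|_{\LL(G)}$ for $h\leq1$.

\subsection{Coordinates adapted to a section}

For $(y,u)\in\RR^{d-1}\times\RR$ and $z=(z',z_d)\in\RR^d$, write
\[
 \ell^z(y,u):=u-z'\cdot y-z_d,\qquad c_0:=\frac1{64d}.
\]

\begin{lemma}\label{lem:geo}
Fix $\theta\in\Theta$, and let $A=A(\theta)$, $t=t(\theta)$. There are affine coordinates $(y,u)$ on $\RR^d$ with $u=\ell_\theta(x)$ and $dx=J\,dy\,du$, $J\simeq A$, such that
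\begin{equation}\label{eq:sandwich}
 \{|y|<2,\ |u|<8c_0t\}\subset\Omega\subset\{|y|\leq12d(1+|u|/t)\}.
\end{equation}
Let $\theta_z$ be the hyperplane $\{\ell^z=0\}$ and $g_z:=|\nabla_x\ell^z|$. Then the following hold.
\begin{enumerate}
\item\label{g1} $1\lesssim g_z\lesssim1+|z|/t$ and $d\theta_z=J^{-1}g_z^{-d-1}dz$.
\item\label{g2} If $\theta_z$ meets $Z:=\{|y|<1,\ |u|<4c_0t\}$, then $t(\theta_z)\gtrsim t(1+|z|/t)^{-1}$ and $A(\theta_z)\gtrsim A(1+|z|/t)^{1-d}$.
\item\label{g3} If $|z|\leq c_0t$, then $|\ell^z-u|\leq13d|z|+|u|/2$ on $\Omega$, and $A(\theta_z)\simeq A$.
\end{enumerate}
\end{lemma}

\begin{proof}
By John's theorem \cite{John}, the hyperplane $\theta$ has an affine parametrization $x_0+Ty$ in which its section contains $\{|y|<4\}$ and lies in $\{|y|\leq4d\}$. Choose $x^\pm\in\overline\Omega$ with $\ell_\theta(x^+)=t$ and $\ell_\theta(x^-)=-t^-:=\inf_\Omega\ell_\theta$. Our orientation gives $t^-\geq t$, so $t^-$ is at least the inradius of $\Omega$. Put $\xi=(x_0-x^-)/t^-$ and $x=x_0+Ty+u\xi$. Then $|\xi|\lesssim1$, $u=\ell_\theta(x)$ and $J\simeq A$.

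The point $x^-$ has coordinates $(0,-t^-)$. Join a point $(y,u)\in\overline\Omega$ with $u\geq0$ to $x^-$. The segment crosses the section, which gives $|y|\leq8d$. In particular this holds for $x^+$. If $u<0$, the segment to $x^+$ gives $t|y|\leq4d(t+|u|)+8d|u|$. This proves the second inclusion in \eqref{eq:sandwich}. The cylinder on the left lies in the interior of the convex hull of $x^\pm$ and $\{|y|<4,\ u=0\}$, which proves the first. It follows that
\begin{equation}\label{eq:tilt}
 |\ell^z-u|\leq13d|z|(1+|u|/t)\quad\text{on }\Omega .
\end{equation}

Since $\xi\cdot\nabla_x\ell^z=1$, we have $g_z\gtrsim1$. Since $\Omega$ contains a fixed ball, $g_z\lesssim\sup_\Omega|\ell^z|\lesssim1+|z|/t$. Lebesgue measure on the space of affine functions equals $r^ddr\,d\theta'$ in the parametrization $r\ell_{\theta'}$, and $J^{-1}r^ddr\,dz$ in the parametrization $r\ell^z$. As $\ell^z=\pm g_z\ell_{\theta_z}$, item~\ref{g1} follows. The coarea formula gives
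\begin{equation}\label{eq:area}
 A(\theta_z)=g_zJ\operatorname{vol}_{d-1}\{y:(y,z'\cdot y+z_d)\in\Omega\}.
\end{equation}

Suppose that $\theta_z$ contains $(y_0,u_0)\in Z$. Then $(y_0,u_0\pm4c_0t)\in\Omega$, so $t(\theta_z)\geq4c_0t/g_z$. The set in \eqref{eq:area} contains the ball about $y_0$ of radius $\min\{1,4c_0t/|z|\}$. This proves item~\ref{g2}.

If $|z|\leq c_0t$, the inequality in item~\ref{g3} follows from \eqref{eq:tilt}. It shows that $\Omega\cap\theta_z\subset\{|u|\leq t\}$, where $|y|\leq24d$. Thus $A(\theta_z)\lesssim A$ by \eqref{eq:area}, and item~\ref{g2} gives the reverse bound.
\end{proof}

By \eqref{eq:sandwich}, the cap $\Omega\cap\{\ell_\theta>0\}$ has volume $\lesssim At$. It contains a copy of $\Omega$ scaled by $t/\operatorname{diam}\Omega$. If $\partial\Omega$ is $C^2$, then a ball of fixed radius inside $\Omega$ touches the boundary at $x^+$, so the cap has volume $\gtrsim t^{(d+1)/2}$. Therefore
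\begin{equation}\label{eq:At}
 \|\phi_\theta\|_{\LL(\Omega)}^2\lesssim At^{2k+1},\qquad A\gtrsim t^{d-1},\qquad A\gtrsim t^{\frac{d-1}2}\ \text{ if }\partial\Omega\text{ is }C^2 .
\end{equation}
Since $A$ and $t$ are bounded, $\rho_1^d\gtrsim A$ and $\rho_1\gtrsim t$. Hence
\begin{equation}\label{eq:neuron}
 \|\phi_\theta\|^2_{\LL(\Omega)}\lesssim\lambda_1(\theta)\lesssim\rho_1(\theta)^{2s}.
\end{equation}
The weight in $\WW_\kappa$ is $\rho_1^s$, so the integral in its definition converges absolutely.

We shall also use averages of neurons. Let $\chi$ be a fixed bounded function supported in the unit ball of $\RR^d$, and let $0<\eta\leq c_0t(\theta)$. Then
\begin{equation}\label{eq:average}
 F_{\theta,\eta}:=\int\chi(\zeta)\sigma_k(\ell^{\eta\zeta})\,d\zeta\qquad\text{satisfies}\qquad|F_{\theta,\eta}|_{\WW_\kappa}^2\lesssim\eta^{-d}A(\theta)\rho_1(\theta)^{2s}.
\end{equation}
Indeed, it is represented by $\mu(\theta_z)=\pm\eta^{-d}\chi(z/\eta)Jg_z^{k+d+1}$, and items~\ref{g1} and~\ref{g3} apply.

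\subsection{Radon transform estimates and test functions}

The first estimate below is dual to the integral representation of $\HH^s$ in \cite{LMX25}; see \cite{MSX,HT} for the approach through the Radon transform.

\begin{lemma}\label{lem:radon}
Let $v\in\LL(\Omega)$ be orthogonal to $\PP_k$ and extended by zero, and let $U(\theta)=\ip v{\phi_\theta}$. Then
\[
 \int_\Theta U^2\,d\theta\simeq\|v\|^2_{\HH^{-s}(\RR^d)},\qquad\int_\Theta U^2t^{-2s}\,d\theta\lesssim\|v\|_{\LL(\Omega)}^2 .
\]
\end{lemma}

\begin{proof}
Define $U(\omega,b)$ by the same formula on $\SS^{d-1}\times\RR$. It vanishes when the hyperplane misses $\Omega$, and $|U|$ does not depend on the orientation. The function $(-\partial_b)^{k+1}U/k!$ is the Radon transform of $v$, so the Fourier transform in $b$ satisfies $|\widehat U(\omega,\tau)|=k!\,|\tau|^{-k-1}|\widehat v(\tau\omega)|$. As $2s-2k-2=d-1$, polar coordinates give
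\[
 \iint|\tau|^{2s}|\widehat U|^2\,d\tau\,d\omega\simeq\|v\|_{\LL}^2,\qquad\iint\Big(\frac{\tau^2}{1+\tau^2}\Big)^s|\widehat U|^2\,d\tau\,d\omega\simeq\|v\|_{\HH^{-s}}^2 .
\]
We have $|\widehat U(\omega,\tau)|^2\leq\operatorname{diam}(\Omega)\|U(\omega,\cdot)\|^2_{\LL}$. Thus a small fixed interval about $\tau=0$ carries at most half of $\int|\widehat U|^2d\tau$, which proves the first estimate.

For the second, fix $\omega$ and recall that $t=\sup_\Omega\omega\cdot x-b$. If $\eta>t$, then $U(\omega,b)=\pm\Delta^l_\eta U(\omega,b)$, where $\Delta_\eta^l$ is the $l$-th forward difference in $b$. Averaging over $t<\eta<2t$ yields
\[
 \int_{t>0}U^2t^{-2s}\,db\lesssim\int_0^\infty\|\Delta_\eta^lU(\omega,\cdot)\|_{\LL}^2\,\frac{d\eta}{\eta^{2s+1}}\simeq\int|\tau|^{2s}|\widehat U|^2\,d\tau .
\]
Integration in $\omega$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:test}
Let $M,L\in\NN$. There is a function $\Phi$ on $\RR^d$ with $\Phi(0)=1$ and $|\Phi(\zeta)|\leq C_{M,L}(1+|\zeta|)^{-L}$ that has the following property. For every $\eta>0$ and every polynomial $P$ with $|P(\zeta)|\leq R(1+|\zeta|)^M$, there is $v$ supported in $\{|y|<1,\ |u|<\eta\}$ and orthogonal to $\PP_k$ such that
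\[
 \|v\|_{\LL(dy\,du)}\leq C_{M,L}R\,\eta^{-k-\frac12},\qquad\int v\,\sigma_k(\ell^z)\,dy\,du=(P\Phi)(z/\eta)\quad\text{for all }z\in\RR^d .
\]
\end{lemma}

\begin{proof}
Let $\mathcal D_j=\partial_u^jC_c^\infty(\{|y|<1,\ |u|<1\})$ and $\Ra V(z)=\int V(y,z'\cdot y+z_d)\,dy$. Integrating the derivative of the integrand in $y_i$, and then using $z_d=u-z'\cdot y$ on the hyperplane, we obtain
\[
 z_i\,\Ra\partial_uV=-\Ra\partial_{y_i}V\quad(i<d),\qquad z_d\,\Ra\partial_uV=\Ra\Big(u\partial_uV+\sum_{i<d}\partial_{y_i}(y_iV)\Big).
\]
The operators $\partial_{y_i}$, $y_i$ and $u\partial_u$ preserve each $\mathcal D_j$. Hence multiplication by a coordinate of $z$ maps $\Ra\mathcal D_{j+1}$ into $\Ra\mathcal D_j$.

Choose $\Phi\in\Ra\mathcal D_{M+L}$ with $\Phi(0)=1$. Every element of $\Ra\mathcal D_0$ is bounded, so $\Phi$ has the stated decay. There is also a linear map $P\mapsto V_P\in\mathcal D_0$, defined on the polynomials of degree at most $M$, with $\Ra V_P=P\Phi$. Take
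\[
 v(y,u)=\frac{1}{k!\,\eta^{k+1}}\bigl((-\partial_u)^{k+1}V_P\bigr)(y,u/\eta).
\]
The identity and the orthogonality follow by integration by parts in $u$. The norm bound holds because $P$ ranges over a finite-dimensional space.
\end{proof}

\subsection{Removing one feature}

The identity in the next proof is the extra sum of squares formula of linear regression.

\begin{lemma}\label{lem:loo}
Let $\psi_1,\dots,\psi_m$ be linearly independent vectors in a Hilbert space. Let $V$ be their span, $V_j$ the span with $\psi_j$ omitted, and $d_j=\operatorname{dist}(\psi_j,V_j)$. For a vector $f$, put
\[
 \Gamma^2:=\sum_{j=1}^m\bigl(\operatorname{dist}(f,V_j)^2-\operatorname{dist}(f,V)^2\bigr).
\]
Then, for every vector $v$,
\[
 \ip fv\leq\operatorname{dist}(f,V)\,\|v\|+\Gamma\Big(\sum_{j=1}^m\frac{\ip v{\psi_j}^2}{d_j^2}\Big)^{\frac12}.
\]
\end{lemma}

\begin{proof}
Let $g=\sum_ja_j\psi_j$ be the projection of $f$ onto $V$. Then
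\[
 \operatorname{dist}(f,V_j)^2-\operatorname{dist}(f,V)^2=\operatorname{dist}(g,V_j)^2=a_j^2d_j^2 .
\]
Apply the Cauchy--Schwarz inequality to $\ip fv=\ip{f-g}v+\sum_ja_j\ip v{\psi_j}$.
\end{proof}

\section{Proofs of the main theorems}

\subsection{A two-sided estimate for random spans}

In this subsection, $(\Theta,\pi)$ is any probability space, $\theta\mapsto\phi_\theta$ is a measurable map into a separable real Hilbert space $H$, and the $\theta_j$ are independent with law $\pi$. We write $e_n(f)$ for the distance from $f$ to the span of $\phi_{\theta_1},\dots,\phi_{\theta_n}$. Given positive measurable functions $\lambda_n$ on $\Theta$, define
\[
 \|f\|_{(n)}^2:=\inf_w\Big\{\Big\|f-\int w\phi\,d\pi\Big\|^2+\frac1n\int w^2\lambda_n\,d\pi\Big\}.
\]
We assume that there are constants $B\geq1$ and $C_{M,L}$ such that the following hold for all $n$ and $\theta$.
\begin{enumerate}
\item[(H1)] $\|\phi_\theta\|^2\leq B\lambda_1(\theta)$, $\lambda_n(\theta)\leq B\lambda_{2n}(\theta)$, and $\lambda_n(\theta)$ is nonincreasing in $n$ with limit $0$.
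\item[(H2)] $\|\phi_\theta\|_{(n)}^2\leq B\lambda_n(\theta)$.
\item[(H3)] There are measurable maps $\zeta:\Theta'\to\RR^d$ and $\Psi:\Theta'\to[0,\infty)$, defined on a set $\Theta'$ of full measure, with three properties. First, $\zeta(\theta_1)$ has density at most $B/n$ on the unit ball. Second, $n\int\Psi^2\lambda_n^{-1}d\pi\leq B/\lambda_n(\theta)$. Third, for all $M,L\in\NN$, $0<\varepsilon\leq1$ and polynomials $P$ with $P(0)=1$ and $|P(x)|\leq R(1+|x|)^M$, there is $v\in H$ with
\begin{gather*}
 \ip v{\phi_\theta}=1,\qquad\|v\|\leq C_{M,L}R\,\varepsilon^{-k-\frac12}\lambda_n(\theta)^{-\frac12},\\
 |\ip v{\phi_{\theta'}}|\leq C_{M,L}\,|P(\zeta(\theta')/\varepsilon)|\,\bigl(1+|\zeta(\theta')|/\varepsilon\bigr)^{-L}\,\Psi(\theta'),\qquad\theta'\in\Theta'.
\end{gather*}
\end{enumerate}
By (H1), the Hilbert norms $\|\cdot\|_{(n)}$ are nonincreasing in $n$ and satisfy
\begin{equation}\label{eq:doubling}
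 \|f\|^2\leq(1+B)\|f\|_{(1)}^2,\qquad\|f\|_{(n)}^2\leq2B\|f\|_{(2n)}^2 .
\end{equation}
By \eqref{eq:dual},
\begin{equation}\label{eq:dualn}
 \|f\|_{(n)}=\max\Big\{\ip fv:\ \|v\|^2+n\int\ip v{\phi_\theta}^2\lambda_n(\theta)^{-1}d\pi\leq1\Big\}.
\end{equation}

\begin{proposition}\label{prop}
Under \emph{(H1)--(H3)}, there is $c>0$ such that, for all $f\neq0$, $n\in\NN$ and $x>0$,
\begin{gather}
 \EE\min_{a\in\RR^n}\Big\{\Big\|f-\sum_{j=1}^na_j\phi_{\theta_j}\Big\|^2+\sum_{j=1}^n\lambda_n(\theta_j)a_j^2\Big\}\lesssim\|f\|_{(n)}^2,\label{eq:direct}\\
 \Pr\bigl(e_n(f)\leq x\,n^{-\vartheta}\|f\|_{(n)}\bigr)\lesssim x^c.\label{eq:inverse}
\end{gather}
In particular, $n^{-\vartheta}\|f\|_{(n)}\lesssim(\EE\,e_n(f)^2)^{1/2}\lesssim\|f\|_{(n)}$.
\end{proposition}

The last lower bound follows from \eqref{eq:inverse} with a small fixed $x$. We prove \eqref{eq:direct} and \eqref{eq:inverse} in three steps.

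\paragraph{Step 1: the direct estimate.}
We iterate Maurey's sampling argument \cite{Pisier} on successive residuals, in the spirit of the multilevel method of \cite{Krieg}. Fix $n$. Let $Q_i(f)$ be the left side of \eqref{eq:direct} when the first $i$ features are used and the penalty weight is still $\lambda_n$. The minimum is a squared distance to a subspace of $H\oplus\RR^i$. Thus $Q_i$ is a quadratic form, and $0\leq Q_{i+1}\leq Q_i\leq Q_0=\|\cdot\|^2$.

Give the next $I$ features the coefficients $w(\theta_j)/I$. Independence and the bias--variance decomposition for $Q_i$ yield
\begin{equation}\label{eq:maurey}
 Q_{i+I}(f)\leq\Big\|f-\int w\phi\,d\pi\Big\|^2+\frac1I\int w(\theta)^2\bigl(Q_i(\phi_\theta)+\lambda_n(\theta)\bigr)d\pi .
\end{equation}
Let $B_1=\lceil B^2\rceil+1$. Suppose that $m\leq n$ and $Q_i(\phi_\theta)\leq B^2\lambda_m(\theta)$ for all $\theta$. Then \eqref{eq:maurey} gives $Q_{i+B_1m}\leq\|\cdot\|_{(m)}^2$. By (H2) and (H1), this implies $Q_{i+B_1m}(\phi_\theta)\leq B^2\lambda_{2m}(\theta)$.

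The supposition holds for $i=0$ and $m=1$. By induction, $Q_{2B_1m}\leq\|\cdot\|_{(m)}^2$ for every power of two $m\leq n$. Take the largest such $m$ with $2B_1m\leq n$ and apply \eqref{eq:doubling}. If there is none, apply \eqref{eq:doubling} to $Q_n\leq\|\cdot\|^2$. This proves \eqref{eq:direct}.

\paragraph{Step 2: the distance from one feature to the others.}
Let $q=2/(1+\vartheta)$, so that $1<q\leq2$ and $q<d$. Write $\|X\|_q=(\EE|X|^q)^{1/q}$ for a random variable $X$. We claim that
\begin{equation}\label{eq:negative}
 \big\|\lambda_n(\theta)^{\frac12}/e_n(\phi_\theta)\big\|_q\lesssim n^{\vartheta/2}\qquad\text{for all }n\text{ and }\theta .
\end{equation}
We shall twice use the following fact. If $\EE[d_j^{-q}\mid\theta_j]\leq b^q\lambda(\theta_j)^{-q/2}$ for $j\leq m$, then every function $U$ on $\Theta$ satisfies
\begin{equation}\label{eq:xi}
 \Big\|\Big(\sum_{j=1}^m\frac{U(\theta_j)^2}{d_j^2}\Big)^{\frac12}\Big\|_q\leq b\Big(m\int|U|^q\lambda^{-\frac q2}d\pi\Big)^{\frac1q}\leq b\,m^{\vartheta/2}\Big(m\int U^2\lambda^{-1}d\pi\Big)^{\frac12}.
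\end{equation}
The first inequality uses $\|\cdot\|_{\ell^2}\leq\|\cdot\|_{\ell^q}$, and the second is H\"older's inequality.

To make all moments finite, fix $N\in\NN$ and regularize the features. Put $\theta_0=\theta$, let $(\mathbf e_j)_{j\geq0}$ be the standard basis of $\ell^2$, and define
\[
 \psi_j:=\bigl(\phi_{\theta_j},\lambda_N(\theta_j)^{\frac12}\mathbf e_j\bigr)\in H\oplus\ell^2,\qquad D_n(\theta):=\operatorname{dist}\bigl(\psi_0,\operatorname{span}\{\psi_1,\dots,\psi_n\}\bigr),
\]
\[
 b_n:=\max\Big\{1,\ \sup_\theta\big\|\lambda_n(\theta)^{\frac12}/D_n(\theta)\big\|_q\Big\}.
\]
Since $D_n^2\geq\lambda_N$, every $b_n$ is finite, and $b_n=1$ for $n\geq N$. We show that
\begin{equation}\label{eq:recursion}
 b_n\leq C_0\bigl(n^{\vartheta/2}b_{2n}\bigr)^{\frac12},\qquad n<N,
\end{equation}
with $C_0\geq1$ independent of $n$ and $N$.

Fix $n<N$ and $\theta$, write $\lambda=\lambda_n(\theta)$, and take $\zeta,\Psi$ from (H3). Since $\lambda_N\leq\lambda_n$, \eqref{eq:direct} and (H2) give $\EE D_n^2\lesssim\lambda$. Let $\Gamma_m$ and $d_j$ be the quantities in Lemma~\ref{lem:loo} for the target $\psi_0$ and the vectors $\psi_1,\dots,\psi_m$. By exchangeability,
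\[
 \EE\Gamma_m^2=m\bigl(\EE D_{m-1}^2-\EE D_m^2\bigr).
\]
The differences telescope, so we can fix $m\in(n,2n]$ with $\EE\Gamma_m^2\leq2\EE D_n^2\lesssim\lambda$. Given $\theta_j$, the distance $d_j$ has the law of $D_{m-1}$ at that parameter, and $D_{m-1}\geq D_{2n}$. Hence \eqref{eq:xi}, (H1) and (H3) give
\begin{equation}\label{eq:xi2}
 \Xi:=\Big(\sum_{j=1}^m\frac{\Psi(\theta_j)^2}{d_j^2}\Big)^{\frac12},\qquad\|\Xi\|_q\lesssim n^{\vartheta/2}b_{2n}\lambda^{-\frac12}.
\end{equation}

Put $\beta=k+\frac12$. Fix $q_1\in(q,d)$, define $q_2$ by $\frac1q=\frac1{q_1}+\frac2{q_2}$, and fix integers $M\geq\beta q_2$ and $L\geq3\beta q_2$. Write $\zeta_j=\zeta(\theta_j)$ for $1\leq j\leq m$. Let $r$ be the $(M+1)$-st smallest of the numbers $\min\{1,|\zeta_j|\}$, with $r=1$ if $m\leq M$, and let
\[
 R:=\prod_{j=1}^m\max\{1,|\zeta_j|^{-1}\}.
\]
The density bound in (H3) gives
\begin{equation}\label{eq:Rr}
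 \EE R^{q_1}\leq\Big(1+\frac Bn\int_{|x|<1}|x|^{-q_1}dx\Big)^{2n}\lesssim1,\qquad\Pr(r<x)\lesssim x^{d(M+1)}\quad(0<x\leq1).
\end{equation}
In particular, $\|r^{-\beta}\|_{q_2}\lesssim1$.

For each outcome and each $0<\varepsilon\leq1$, consider
\[
 P(x):=\prod_{j:\,|\zeta_j|<r}\Big(1-\frac{\varepsilon\,x\cdot\zeta_j}{|\zeta_j|^2}\Big).
\]
There are at most $M$ factors, so $|P(x)|\leq R(1+|x|)^M$. Let $v$ be given by (H3), with $L+M$ in place of $L$. If $|\zeta_j|<r$, then $\ip v{\phi_{\theta_j}}=0$. For all other $j$ we have $|\ip v{\phi_{\theta_j}}|\lesssim R(\varepsilon/r)^L\Psi(\theta_j)$. Lemma~\ref{lem:loo}, applied with the vector $(v,0)$, now gives
\[
 1\leq CD_mR\,\varepsilon^{-\beta}\lambda^{-\frac12}+CR\,\Gamma_m\Xi\,(\varepsilon/r)^L .
\]
Almost surely this holds for all $\varepsilon\in(0,1]$ at once. Choose $\varepsilon=rY^{-1/L}$, where $Y:=1+2CR\,\Gamma_m\Xi$. The last term is then at most $\frac12$. As $D_n\geq D_m$, we obtain
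\begin{equation}\label{eq:pathwise}
 \lambda^{\frac12}/D_n\lesssim R\,r^{-\beta}\,Y^{\beta/L}.
\end{equation}
By H\"older's inequality, \eqref{eq:xi2} and \eqref{eq:Rr},
\[
 \EE Y^{\frac13}\lesssim1+\bigl(\EE R\cdot\EE\Gamma_m\cdot\EE\Xi\bigr)^{\frac13}\lesssim\bigl(n^{\vartheta/2}b_{2n}\bigr)^{\frac13}.
\]
Since $Y\geq1$ and $\beta q_2/L\leq\frac13$, it follows that $\|Y^{\beta/L}\|_{q_2}\lesssim(n^{\vartheta/2}b_{2n})^{1/2}$. Applying H\"older's inequality with exponents $q_1,q_2,q_2$ to \eqref{eq:pathwise} proves \eqref{eq:recursion}.

Downward induction from $n\geq N$ gives $b_n\leq2C_0^2n^{\vartheta/2}$ for all $n$. As $N\to\infty$, $D_n(\theta)$ decreases to $e_n(\phi_\theta)$. Monotone convergence yields \eqref{eq:negative}. In particular, the $\phi_{\theta_j}$ are almost surely linearly independent.

\paragraph{Step 3: the inverse estimate.}
We look for a width at which no single feature has much influence on the error. The identity used for this is an analogue of Russo's formula \cite{Russo}. Fix $\tau>0$, and put
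\[
 X_m:=\exp\bigl(-e_m(f)^2/\tau^2\bigr),\qquad F_m:=\EE X_m\in(0,1].
\]
The sequence $F_m$ is nondecreasing. There is an $m$ with
\begin{equation}\label{eq:goodm}
 n<m\leq N_0:=\lfloor2nF_n^{-4}\rfloor,\qquad m(F_m-F_{m-1})\leq F_m/4 .
\end{equation}
Otherwise $F_{m-1}<(1-\frac1{4m})F_m$ throughout this range, which would give $F_n<(\frac{n+1}{N_0+1})^{1/4}\leq F_n$.

For this $m$, let $\tau^2x_j\geq0$ be the increase of $e_m(f)^2$ when the $j$-th feature is removed, and let $S=\sum_{j\leq m}(1-e^{-x_j})$. By exchangeability and \eqref{eq:goodm},
\[
 \EE[X_mS]=m(F_m-F_{m-1})\leq F_m/4,\qquad\text{so}\qquad\EE\bigl[X_m\mathbf 1_{S\leq1/2}\bigr]\geq F_m/2\geq F_n/2 .
\]
On the event $S\leq\frac12$ we have $x_j\leq2(1-e^{-x_j})$ for each $j$, and hence $\sum_jx_j\leq1$. Let $v$ be the deterministic maximizer in \eqref{eq:dualn} at width $m$. On the same event, Lemma~\ref{lem:loo} applied to $\phi_{\theta_1},\dots,\phi_{\theta_m}$ gives
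\[
 \|f\|_{(m)}\leq e_m(f)+\tau\,\Xi',\qquad\Xi':=\Big(\sum_{j=1}^m\frac{\ip v{\phi_{\theta_j}}^2}{d_j^2}\Big)^{\frac12}.
\]
By \eqref{eq:negative} and \eqref{eq:xi}, $\EE\Xi'\lesssim m^\vartheta$. Multiply by $X_m\mathbf 1_{S\leq1/2}$ and take expectations. Since $X_m\leq1$ and $X_me_m(f)\leq\tau$, we find $F_n\|f\|_{(m)}\lesssim\tau m^\vartheta$.

By \eqref{eq:doubling}, $\|f\|_{(n)}\lesssim(m/n)^C\|f\|_{(m)}$, while $m/n\leq2F_n^{-4}$. Thus $F_n\lesssim(\tau n^\vartheta/\|f\|_{(n)})^c$ for some $c>0$. Finally, $\Pr(e_n(f)\leq\tau)\leq eF_n$. This proves \eqref{eq:inverse} and Proposition~\ref{prop}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $H=\LL(\Omega)/\PP_k$, identified with the orthogonal complement of $\PP_k$, and take $\lambda_n$ from \eqref{eq:lambda}. By Proposition~\ref{prop}, it suffices to identify $\|\cdot\|_{(n)}$ and to verify (H1)--(H3). Condition (H1) follows from \eqref{eq:lambda} and \eqref{eq:neuron}.

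\paragraph{Identification of the norm.}
Write $U(\theta)=\ip v{\phi_\theta}$. By \eqref{eq:dual},
\begin{equation}\label{eq:dualK}
 K_\kappa(f,h)\simeq\max\Big\{\ip fv:\ v\in H,\ \|v\|^2+\int_\Theta U^2(h\rho_1)^{-2s}d\theta\leq1\Big\}.
\end{equation}
For $h=n^{-1/d}$ we have $h\rho_1=\rho_n$. The corresponding weight in \eqref{eq:dualn} is
\begin{equation}\label{eq:weight}
 np/\lambda_n\simeq\rho_n^{-d}\delta_n^{-2k-1},
\end{equation}
and the right side lies between $\rho_n^{-2s}$ and $\rho_n^{-2s}+t^{-2s}$. The second estimate of Lemma~\ref{lem:radon} therefore gives
\begin{equation}\label{eq:normK}
 \|f\|_{(n)}\simeq K_\kappa(f,n^{-1/d}).
\end{equation}

Now fix $n$ and $\theta$, and use the coordinates of Lemma~\ref{lem:geo}. Abbreviate $A,t,\rho,\delta$ for the values of $A,t,\rho_n,\delta_n$ at $\theta$, and put $\eta=c_0\delta$.

\paragraph{Condition (H2).}
If $\delta=t$, then $\|\phi_\theta\|^2\lesssim\lambda_n(\theta)$ by \eqref{eq:At}. Suppose that $\delta=\rho$. In \eqref{eq:average}, choose $\chi$ with integral $1$ and vanishing moments of orders $1,\dots,k$. At a point of $\Omega$ with $|u|>26d\eta$, every $\ell^z$ with $|z|\leq\eta$ has the sign of $u$, by item~\ref{g3} of Lemma~\ref{lem:geo}. At such a point $\sigma_k(\ell^z)$ is a polynomial of degree at most $k$ in $z$, so $F_{\theta,\eta}=\phi_\theta$. The rest of $\Omega$ has volume $\lesssim A\eta$, and there $|F_{\theta,\eta}-\phi_\theta|\lesssim\eta^k$. By \eqref{eq:average} and \eqref{eq:normK},
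\[
 \|\phi_\theta\|_{(n)}^2\lesssim A\eta^{2k+1}+\eta^{-d}A\rho^{2s}\lesssim\lambda_n(\theta).
\]

\paragraph{Condition (H3).}
Almost every hyperplane has the form $\theta_z$. Put $\zeta(\theta_z)=z/\eta$. Let $\Psi(\theta_z)=(1+|\zeta|)^{-s-d}$ if $\theta_z$ meets the cylinder $Z$, and $\Psi(\theta_z)=0$ otherwise. By items~\ref{g1} and~\ref{g3} of Lemma~\ref{lem:geo}, the density of $\zeta(\theta_1)$ on the unit ball is $\lesssim A^{\kappa-1}\eta^d\leq1/n$.

Where $\Psi\neq0$, item~\ref{g2} and $0\leq\kappa\leq1$ give $\rho_n(\theta_z)\gtrsim\rho/(1+|\zeta|)$ and $\delta_n(\theta_z)\gtrsim\delta/(1+|\zeta|)$. Hence \eqref{eq:weight} and item~\ref{g1} yield
\[
 n\int\Psi^2\lambda_n^{-1}d\pi\lesssim\frac{\eta^d}{A\rho^d\delta^{2k+1}}\int_{\RR^d}(1+|\zeta|)^{-2d}d\zeta\lesssim\frac1{\lambda_n(\theta)} .
\]
Given $P$ and $\varepsilon$, apply Lemma~\ref{lem:test} with thickness $\varepsilon\eta$ and decay order at least $L+s+d$, and divide the resulting function by $J$. This gives $v\in H$, supported in $Z$, with
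\[
 \ip v{\phi_\theta}=1,\qquad\|v\|\leq C_{M,L}R\,J^{-\frac12}(\varepsilon\eta)^{-k-\frac12},\qquad|\ip v{\phi_{\theta_z}}|=g_z^{-k}\,|(P\Phi)(\zeta/\varepsilon)| .
\]
The last quantity vanishes if $\theta_z$ misses $Z$, because $\phi_{\theta_z}$ is then a polynomial on $Z$. Since $g_z\gtrsim1$ and $\varepsilon\leq1$, the bounds in (H3) follow.\qed

\subsection{Proof of Theorem~\ref{thm:besov}}

\paragraph{Item~\ref{b1}.}
By Theorem~\ref{thm:main}, $f\in\mathcal A^\gamma$ if and only if $K_\kappa(f,h)=O(h^\gamma)$. For $\gamma<s$, this is the definition of the interpolation space. For $\gamma=s$, the densities of near-minimizers are bounded in the weighted $\LL$ space, and a weak limit represents $f$ modulo $\PP_k$. The converse is immediate. By \eqref{eq:normK} and \eqref{eq:doubling},
\[
 K_\kappa(f,h)\geq h^sK_\kappa(f,1)\gtrsim h^s\operatorname{dist}(f,\PP_k),\qquad h\leq1,
\]
which proves the saturation statement.

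If $e_n(f)=O(n^{-\gamma/d})$ with positive probability, then there is $C$ such that $\Pr(e_n(f)\leq Cn^{-\gamma/d})$ is bounded away from zero. Item~\ref{m3} of Theorem~\ref{thm:main} gives $K_\kappa(f,n^{-1/d})=O(n^{-\gamma/d})$.

\paragraph{Items~\ref{b2} and~\ref{b3}.}
By \eqref{eq:dual},
\[
 K^G(f,h)\simeq\max\bigl\{\ip fv:\ v\in\LL(G),\ v\perp\PP_k,\ \|v\|^2+h^{-2s}\|v\|^2_{\HH^{-s}(\RR^d)}\leq1\bigr\}.
\]
Comparison with \eqref{eq:dualK} and Lemma~\ref{lem:radon} gives $K_1\simeq K^\Omega$, which proves item~\ref{b2}.

Since $A$ is bounded, $K_0\lesssim K_1$, so $\BB^\gamma_{2,\infty}(\Omega)\subset\mathcal A^\gamma$ for uniform sampling. If $v\perp\PP_k$ is supported in a ball $G\Subset\Omega$, then $U$ vanishes unless the hyperplane meets $G$. For such hyperplanes $A$ is bounded below. Thus $K^G\leq C_GK_0$, which gives the interior statement.

Suppose now that $A\gtrsim t^\nu$ with $0<\nu<d$, and define $h_1$ by $h_1^{1-\nu/d}=h$. Then
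\[
 \bigl(hA^{\frac1d}\bigr)^{-2s}\lesssim\bigl(h_1^{-2s}\bigr)^{1-\frac\nu d}\bigl(t^{-2s}\bigr)^{\frac\nu d}\leq h_1^{-2s}+t^{-2s}.
\]
By \eqref{eq:dualK} and Lemma~\ref{lem:radon}, $K_1(f,h_1)\lesssim K_0(f,h)$. Hence $\mathcal A^\gamma\subset\BB_{2,\infty}^{\gamma(1-\nu/d)}(\Omega)$. By \eqref{eq:At}, we may always take $\nu=d-1$, and we may take $\nu=\frac{d-1}2$ when $\partial\Omega$ is $C^2$.

\paragraph{Item~\ref{b4}.}
We use hyperplanes whose caps have diameters tending to zero and satisfy $A\lesssim t^\nu$. On a polytope, parallel hyperplanes cutting off a vertex have this property with $\nu=d-1$. On any $\Omega$, take a ball that contains $\Omega$ and touches $\partial\Omega$. The hyperplanes parallel to its tangent plane at a contact point have the property with $\nu=\frac{d-1}2$. It suffices to show that $\mathcal A^\gamma\subset\BB^{\gamma'}_{2,\infty}(\Omega)$, with $0<\gamma'<s$, forces $\gamma'\leq\gamma(1-\nu/d)$.

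The space $\mathcal A^\gamma/\PP_k$ is complete in the norm $|f|_\gamma:=\sup_{0<h\leq1}h^{-\gamma}K_0(f,h)$, and $\omega_l(\cdot,h)$ is a continuous seminorm on it. By \eqref{eq:besov} and the uniform boundedness principle, the inclusion implies
\begin{equation}\label{eq:ubp}
 \omega_l(f,h)\leq Ch^{\gamma'}|f|_\gamma,\qquad f\in\mathcal A^\gamma,\quad0<h\leq1 .
\end{equation}
For one of the hyperplanes above, let $f=F_{\theta,c_0t}$, where $\chi$ is the indicator of the unit ball. By Lemma~\ref{lem:geo}, $f$ vanishes where $u<-t$ and $0\leq f\lesssim t^k$. Moreover, $f\gtrsim t^k$ on $\{|y|<1,\ 4c_0t<u<8c_0t\}$. Thus $\|f\|_{\LL(\Omega)}^2\simeq At^{2k+1}$. Taking $g=0$ or $g=f$ in the definition of $K_0$ and using \eqref{eq:average}, we get
\[
 K_0(f,h)\lesssim\|f\|_{\LL(\Omega)}\min\bigl\{1,(hA^{\frac1d}/t)^s\bigr\},\qquad\text{so}\qquad|f|_\gamma\lesssim t^{-\gamma(1-\nu/d)}\|f\|_{\LL(\Omega)} .
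\]

Fix a ball in $\Omega$ with center $x_c$ and radius $r_0$. With $x^+$ as in the proof of Lemma~\ref{lem:geo}, put $\tau=2t/r_0$ and $\xi=\tau(x_c-x^+)$. The set $\Omega\cap\{u\geq-t\}$ has at most twice the diameter of the cap. Hence, when $t$ is small, each $x$ in this set satisfies
\[
 x+j\xi=(1-j\tau)x+j\tau(x_c+x-x^+)\in\Omega,\qquad\ell_\theta(x+j\xi)<t-j\tau r_0\leq-t,\qquad1\leq j\leq l .
\]
Thus $\Delta_\xi^lf=\pm f$ on this set, and $\|f\|_{\LL(\Omega)}\leq\omega_l(f,Ct)$. Now \eqref{eq:ubp} shows that $t^{\gamma'-\gamma(1-\nu/d)}$ stays bounded below as $t\to0$, which is the required conclusion.\qed

\subsection{Proof of Theorem~\ref{thm:sphere}}

\paragraph{Items~\ref{s1} and~\ref{s2}.}
Take $H=\LL(\SS^d)$, $h=n^{-1/d}$ and $\lambda_n=h^{2k+1}$. By \eqref{eq:dual}, $\|f\|_{(n)}$ is the quantity $K$ in item~\ref{s1}. Condition (H1) is clear. The addition formula gives $\|\Pi_m\phi_\theta\|^2\lesssim(1+m)^{d-1}\widehat{\sigma_k}(m)^2$, so
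\[
 \|\phi_\theta\|_{(n)}^2\lesssim\sum_{m\geq0}(1+m)^{d-1}\min\{(1+m)^{-2s},h^{2s}\}\lesssim h^{2k+1}.
\]
This is (H2).

For (H3), rotate so that $\theta$ is the $d$-th coordinate vector. For $g\in H$ put $g^\flat(y,u)=|X|^kg(X/|X|)$, where $X=(y,u,1)$. The map $g\mapsto g^\flat$ is bounded into $\LL(\{|y|<1,\ |u|<1\})$, and $\phi_\theta^\flat=\sigma_k(u)$. If the $d$-th coordinate $\theta'_d$ is nonzero, then
\[
 \phi_{\theta'}^\flat=\pm|\theta'_d|^k\sigma_k(\ell^z)\quad\text{modulo }\PP_k,\qquad z=-(\theta'_1,\dots,\theta'_{d-1},\theta'_{d+1})/\theta'_d .
\]
For uniform $\theta'$, the vector $z$ has density proportional to $(1+|z|^2)^{-(d+1)/2}$. Thus $\zeta=z/h$ has density $\lesssim1/n$ on all of $\RR^d$, and $\Psi=(1+|\zeta|)^{-d}$ satisfies $n\int\Psi^2d\pi\lesssim1$. Let $v_0$ be given by Lemma~\ref{lem:test} with thickness $\varepsilon h$ and decay order $L+d$. The functional $g\mapsto\int v_0g^\flat\,dy\,du$ is represented by a vector $v$ that satisfies (H3). Proposition~\ref{prop} now proves item~\ref{s1}.

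The multiplier in $K^2$ equals $1$ where $\widehat{\sigma_k}(m)=0$, and it is comparable to $\min\{1,(h(1+m))^{2s}\}$ elsewhere. For $0<\gamma<s$, summation over dyadic blocks shows that $K=O(h^\gamma)$ if and only if $f\in\BB^\gamma_{2,\infty,*}(\SS^d)$. With $\gamma=s-\alpha d$, the penalized minimizer satisfies $\EE\,n\sum_ja_j^2\lesssim nK^2/\lambda_n=O(n^{2\alpha})$. This proves item~\ref{s2}.

\paragraph{Item~\ref{s3}.}
Let $d=2$, $k=1$, $n\geq2$ and $f(x)=w\cdot x$ with $|w|=1$. Then $h=n^{-1/2}$ and $\|f\|_{(n)}^2\simeq h^5$. We exploit nearly antipodal pairs. Put $r=|\theta+\theta'|$. We have $\phi_\theta-\phi_{-\theta}=\theta\cdot x$. The addition formula and Markov's inequality for the Legendre polynomials give $\|\Pi_m(\phi_{-\theta}-\phi_{\theta'})\|^2\lesssim m^3r^2\,\widehat{\sigma_1}(m)^2$. For $r\geq h^2$, therefore,
\begin{equation}\label{eq:dipole}
 \|\phi_\theta-\phi_{\theta'}\|_{(n)}^2\lesssim h^5+r^2\sum_{m\geq1}m^3\min\{m^{-5},h^5\}\lesssim r^2h .
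\end{equation}
When either variable is fixed and the other is uniform, $r$ has density $r/2$ on $[0,2]$. Hence
\[
 \psi(\theta,\theta'):=\frac{4}{r^2\log n}\mathbf 1_{\{h^2\leq r\leq h\}}
\]
has mean $1$ in each variable. Put $Y(\theta,\theta'):=(w\cdot\theta)\,\psi(\theta,\theta')\,(\phi_\theta-\phi_{\theta'})$. By symmetry, $\int\psi(\theta,\theta')\,\theta\,d\theta=-a\theta'$ for some $a\in[0,1]$. Thus $\EE Y=(1+a)\widehat{\sigma_1}(1)f$.

Let $\overline Y$ be the average of $Y(\theta_i,\theta_j)$ over $n<i\leq2n<j\leq3n$. It lies in the span of the first $3n$ neurons and is independent of the first $n$. By \eqref{eq:direct}, $E_{3n}(f)^2\lesssim\EE\|\overline Y-\EE Y\|_{(n)}^2$. In the expansion of this variance, only terms that share an index are correlated. Using \eqref{eq:dipole}, we obtain
\begin{align*}
 E_{3n}(f)^2&\lesssim\frac1n\EE\big\|\EE[Y\mid\theta]\big\|_{(n)}^2+\frac1n\EE\big\|\EE[Y\mid\theta']\big\|_{(n)}^2+\frac1{n^2}\EE\|Y\|_{(n)}^2\\
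 &\lesssim\frac hn\bigl(\EE[\psi r]\bigr)^2+\frac h{n^2}\EE[\psi^2r^2]\lesssim\frac{h^3}{n\log^2n}+\frac h{n^2\log n}\lesssim\frac{h^5}{\log n}.
\end{align*}
Since $E_n(f)$ is nonincreasing in $n$, item~\ref{s3} follows.\qed

\end{document}
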